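# Distribution-Free Lower Bounds on Mutual Information with Fewer Trials than Dimensions: Exact Limits for a Scalar Channel Hidden in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A scalar channel with binary input is hidden along an unknown direction of $\mathbb R^m$, and the other directions carry standard Gaussian noise. If the direction is random and $n=m^{\alpha+o(1)}$ trials are observed, with $\alpha<1$, every trained classifier is asymptotically at chance. We determine how much mutual information can nevertheless be certified by a lower confidence bound that is valid for all channels. Suppose the two scalar class distributions have densities, finite moments of all orders, and different means. For even $r$ and $\frac r{r+1}<\alpha<\frac{r+2}{r+3}$, the answer is exactly the infimum of the information over scalar channels with the same first $r+1$ class-conditional moments. It is zero for $\alpha<2/3$ and positive above. It tends to the full information as $\alpha\to1$ when the moments determine the distributions. Each level is attained by an explicit bound whose validity is finite-sample and distribution-free. For two Gaussian classes with opposite means and an unknown, well-conditioned common covariance, a second such bound comes within any prescribed distance of the information, for some $\alpha<1$.

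## 1 Introduction

Recordings from sensory cortex now contain thousands of neurons, often more neurons than trials (Rumyantsev et al., 2020; Stringer et al., 2021). An experimenter would like to state how much mutual information (MI) such a population carries about a stimulus, with a guarantee that does not rest on a model of the responses.

VanderKraats and Banerjee (2011) gave such a guarantee for a binary stimulus and a scalar response. They minimized MI over the tubes that the Dvoretzky-Kiefer-Wolfowitz (DKW) inequality places around the two empirical distribution functions. For multi-dimensional responses, they proposed learning a map to the real line on held-out trials and applying the scalar bound to the rest. This requires that a good map can be learned. When the signal is spread over many more neurons than there are trials, no useful discriminant can be. We ask whether the information is then beyond certification.

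### 1.1 Certifying Information without a Decoder

One-sided inference by minimizing a functional over a confidence tube goes back to Donoho (1988). Confidence intervals for MI on finite alphabets were given by Stefani et al. (2013). In high dimensions, the usual lower bounds evaluate a trained decoder or critic (Barber & Agakov, 2003; Nguyen et al., 2010), so they share the limitation above. McAllester and Stratos (2020) showed that distribution-free bounds cannot exceed $O(\log n)$, which is no restriction for a binary input. Lee and Barber (2021) obtained distribution-free inference for regression from repeated feature values, which continuous responses do not have.

The closest earlier work concerns estimation under distributional assumptions. Dicker (2014) estimated the explained variance of a linear model with isotropic Gaussian design from about $\sqrt m$ samples. Kong and Valiant (2018) treated unknown covariances, and the classification error of a Gaussian logistic model, with $o(m)$ samples. They also proved lower bounds for the regression problem. We borrow their use of unbiased products of inner products, and of polynomial approximation to an inverse covariance. Their guarantees assume bounded fourth moments or a model for the data, and concern linear prediction.

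In this article, validity is required for every channel. We place DKW tubes around the values of a projection that is never learned and whose values are never observed. Their moments can still be estimated, with error bars that need no assumptions.

For a scalar channel hidden in standard Gaussian noise, with densities, all moments, and distinct class means, we prove that the resulting bound is asymptotically optimal. The certifiable information is a step function of $\log n/\log m$, with jumps possible only at $2/3,4/5,6/7,\ldots$, and we identify the height of every step. We do not treat these critical exponents themselves.

The duality between moment matching and polynomial approximation is a familiar tool (Lepski et al., 1999; Wu & Yang, 2016), and exponents of the form $1-1/k$ arise in discrete problems (Raskhodnikova et al., 2009). Diakonikolas et al. (2017) hid moment-matched laws along a random direction to limit statistical-query algorithms. Rush et al. (2023) compared two planted models using low-degree tests. Our converse must hold against all tests, for two planted models that may each be easy to tell from pure noise. We prove it by a leave-one-out argument in the style of the cavity method (Talagrand, 2011).

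## 2 A First Approach: Learning the Projection

Let $X$ be uniform on $\{0,1\}$. We observe $n/2$ independent responses $Y$ from each class. A statistic $L$ is a *distribution-free bound* at confidence $\gamma\in(0,1)$ if
$$P\big(L\le I(X;Y)\big)\ge\gamma\quad\text{for every channel on the output space.}$$
Information is measured in bits. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for the operator norm of a matrix.

A *scalar channel* is a pair $F=(F_0,F_1)$ of distributions on $\mathbb R$, and $I(F)$ denotes its MI. We call $F$ *regular* if $F_0$ and $F_1$ have densities, finite moments of all orders, and different means. For a unit vector $\theta\in\mathbb R^m$, the channel $F^\theta$ has output
$$Y=G\theta+(\mathrm{Id}-\theta\theta^\top)Z,$$
where $G\sim F_X$ and $Z$ is an independent standard Gaussian vector. Its MI is $I(F)$. The model includes two spherical Gaussian classes, non-Gaussian responses along the signal direction, and information-limiting correlations (Moreno-Bote et al., 2014). Throughout, $m\to\infty$ and $n=m^{\alpha+o(1)}$ with $0<\alpha<1$.

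**Proposition 1.** *Let $F$ be regular and let $\theta$ be uniform on the sphere. The accuracy on $F^\theta$ of any classifier built from the $n$ trials tends to $1/2$ in probability. For any unit vector $v$ built from them, the MI of the channel $X\to v\cdot Y$ tends to $0$ in probability.*

The proof is in Section 4.3. Thus a valid bound computed from held-out classifications, or from a held-out linear discriminant, certifies nothing in the limit.

## 3 A Lower Bound from an Unobserved Projection

Let $\mathcal P_r$ be the set of pairs of polynomials $p_x(u)=\sum_{k=0}^r a_{xk}u^k$, $x\in\{0,1\}$, such that $2^{p_0(u)}+2^{p_1(u)}\le2$ for every real $u$. Define
$$J_r(F)=\sup_{p\in\mathcal P_r}\frac12\sum_x\int p_x\,dF_x .\tag{1}$$
Then $J_0=0$, and $J_r$ is unchanged by invertible affine maps of the output. Our main result is the following.

**Theorem 1.** *Let $F$ be regular, let $r\ge0$ be even, and suppose that*
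$$\frac r{r+1}<\alpha<\frac{r+2}{r+3}.$$
*For trials from $F^\theta$ and every $\eta>0$:*

*(a) There is a distribution-free bound $L_r$, not depending on $F$, $\theta$ or $\eta$, such that $P(L_r\ge J_r(F)-\eta)\to1$ uniformly in $\theta$.*

*(b) If $\theta$ is uniform on the sphere, every distribution-free bound $L$, even one designed with knowledge of $F$, satisfies*
$$\limsup P\big(L>J_r(F)+\eta\big)\le1-\gamma .$$

The error probability $1-\gamma$ in (b) is the one that every bound is allowed. We prove (a) in this section and (b) in Section 4.

### 3.1 The Moment-Constrained Problem

For $w_0,w_1\ge0$, let $\iota(w_0,w_1)=\sum_xw_x\log_2\frac{2w_x}{w_0+w_1}$. This function is nonnegative, convex, and positively homogeneous. Gibbs' inequality gives
$$w_0\ell_0+w_1\ell_1\le\iota(w_0,w_1)\ \text{ for all }w_0,w_1\ge0\quad\Longleftrightarrow\quad2^{\ell_0}+2^{\ell_1}\le2.\tag{2}$$
Consequently, for any scalar channel and any functions with $2^{\ell_0}+2^{\ell_1}\le2$,
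$$I(F)\ge\frac12\sum_x\int\ell_x\,dF_x.\tag{3}$$

**Lemma 1.** *Let $F$ be regular and $r$ even. The supremum in Equation 1 is attained. It equals the infimum of $I(F')$ over channels $F'$ with compactly supported densities whose moments through order $r+1$ agree with those of $F$ in each class.*

*Proof of Lemma 1.* Consider pairs $(f_0,f_1)$ of nonnegative, integrable, compactly supported functions. Their moments of orders $0,\ldots,r+1$ form a convex cone $\mathcal C\subset\mathbb R^{2r+4}$. For $t\in\mathcal C$, let $\Phi(t)$ be the infimum of $\frac12\int\iota(f_0,f_1)$ over pairs with moment vector $t$. Then $\Phi$ is finite, convex, and positively homogeneous.

Linear functionals of $t$ correspond to pairs of polynomials of degree at most $r+1$. A nonzero functional that is nonnegative on $\mathcal C$ corresponds to nonnegative polynomials. Since $F$ has densities, that functional is strictly positive at the moment vector $t^*$ of $F$. By separation, $t^*$ is interior to $\mathcal C$.

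Hence $\Phi$ has a subgradient at $t^*$. By homogeneity, this is a functional $\frac12\sum_x\int p_xf_x$ that is at most $\Phi$ on $\mathcal C$ and equals $\Phi$ at $t^*$. Take $f_x$ to be $w_x$ times a narrow bump at $u$. Equation 2 then gives $2^{p_0(u)}+2^{p_1(u)}\le2$. A polynomial bounded above cannot have odd degree, so $p\in\mathcal P_r$ and $J_r(F)\ge\Phi(t^*)$. The reverse inequality follows from Equation 3 applied to $F'$. □

### 3.2 Tubes around an Unobserved Sample

From here on, $r\ge2$; for $r=0$, take $L_0=0$. Let $g$ be any fixed measurable map from the output space to $\mathbb R$. It may depend on the unknown channel. Given $N$ *evaluation responses* $y^x_1,\ldots,y^x_N$ per class and $\delta\in(0,1)$, put
$$\mu_{xk}=\frac1N\sum_ig(y^x_i)^k,\qquad\epsilon=\sqrt{\frac{\ln(4/\delta)}{2N}}.$$
For estimates $T_{xk}$ of these moments and a radius $R$, define
$$\mathcal L(T,R)=\sup_{p\in\mathcal P_r}\frac12\sum_x\Big[a_{x0}+\sum_{k=1}^r\big(a_{xk}T_{xk}-R|a_{xk}|\big)\Big]+\log_2(1-2\epsilon)-r\epsilon\log_2\frac1\epsilon,\tag{4}$$
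truncated to $[0,1]$. If $\epsilon\ge1/2$, set $\mathcal L=0$.

**Lemma 2.** *With probability at least $1-\delta$, we have $\mathcal L(T,R)\le I(X;Y)$ simultaneously for all $T$ and $R$ with $\max_{x,\,1\le k\le r}|T_{xk}-\mu_{xk}|\le R$.*

*Proof of Lemma 2.* An empirical distribution function of $N$ observations deviates from the true one by more than $\epsilon$ with probability at most $2e^{-2N\epsilon^2}$ (Dvoretzky et al., 1956; Massart, 1990). So, with probability at least $1-\delta$, both class distributions of $g(Y)$ lie in their tubes.

For $p\in\mathcal P_r$, set
$$\sigma_x=\frac{2^{p_x}}{2^{p_0}+2^{p_1}},\qquad\ell_x=1+\log_2\big((1-2\epsilon)\sigma_x+\epsilon\big).$$
Then $2^{\ell_0}+2^{\ell_1}=2$ and $\ell_x\ge p_x+\log_2(1-2\epsilon)$. Each $\ell_x$ is a monotone function of $p_1-p_0$, so it has at most $r$ monotone pieces. Its total variation is therefore at most $r\log_2(1/\epsilon)$.

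Integration by parts shows that the true and empirical means of $\ell_x(g(Y))$ differ by at most $r\epsilon\log_2(1/\epsilon)$. The empirical mean of $p_x(g(Y))$ is at least the bracket in Equation 4. Equation 3 and the data processing inequality finish the proof. □

### 3.3 Distribution-Free Intervals for the Moments

Let $N=\lfloor n/(2r+2)\rfloor$. After setting aside the evaluation responses, form $r$ blocks of $N$ pairs $U_{bl}$. Each pair $U=(Y^0,Y^1)$ contains one response from each class. Choose any measurable kernel with $|\kappa(y,U)|\le M$, and define
$$g(y)=E\kappa(y,U),\qquad\hat g_b(y)=\frac1N\sum_l\kappa(y,U_{bl}),\qquad T_{xk}=\frac1N\sum_i\prod_{b=1}^k\hat g_b(y_i^x).\tag{5}$$
Each $\hat g_b$ may be almost entirely noise. Even so, $T_{xk}$ is unbiased for $\mu_{xk}$ given the evaluation responses. It is accurate if the noise is nearly uncorrelated across those responses, and this can be checked from the data. Put
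$$\hat C(y,y')=\frac1{2N}\sum_l\big(\kappa(y,U_{1l})-\kappa(y,U_{2l})\big)\big(\kappa(y',U_{1l})-\kappa(y',U_{2l})\big),$$
$$\hat c=\frac1N\left[\max_{x,\ i\ne j}|\hat C(y_i^x,y_j^x)|+4M^2\sqrt{\frac{\ln(2N^2/\delta)}{2N}}\right],\tag{6}$$
$$\tau^2=\frac{2r}\delta\Big[(1+\hat c)^r+\big(1+M^2N^{-1-1/r}\big)^r-2\Big].\tag{7}$$
Our bound is
$$L_r=\mathcal L\big(T,\ 2\tau\max_x|1+T_{xr}|\big)\ \text{ if }\tau\le\tfrac12,\qquad L_r=0\ \text{ otherwise.}\tag{8}$$

**Theorem 2.** *For every output space, every channel, and every $N\ge2$, with probability at least $1-2\delta$,*
$$|T_{xk}-\mu_{xk}|\le\tau(1+\mu_{xr})\qquad\text{for both }x\text{ and all }1\le k\le r.\tag{9}$$
*Consequently, $P(L_r\le I(X;Y))\ge1-3\delta$.*

*Proof of Theorem 2.* Condition on the evaluation responses and suppress the class index. Write $g_i=g(y_i)$ and $C_{ij}=\mathrm{Cov}(\hat g_b(y_i),\hat g_b(y_j))$. Then $C_{ii}\le M^2/N$. Let $c$ be the largest $|C_{ij}|$ with $i\ne j$, over both classes.

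The statistic $\hat C(y_i,y_j)$ averages $N$ independent variables in $[-2M^2,2M^2]$ with mean $NC_{ij}$. Hoeffding's (1963) inequality and a union bound over at most $N^2$ pairs show that, with probability at least $1-\delta$, all its errors are at most the second term in the bracket of Equation 6. On that event, $c\le\hat c$.

Since the blocks are independent,
$$\mathrm{Var}(T_k)=\frac1{N^2}\sum_{i,j}\sum_{l=1}^k\binom klC_{ij}^{\,l}(g_ig_j)^{k-l}.\tag{10}$$
Put $v_i=1+g_i^r$ and $\bar v=1+\mu_r$, so that $\sum_iv_i=N\bar v$. Because $|g_i|^{k-l}\le v_i$, the terms with $i\ne j$ contribute at most $((1+c)^r-1)\bar v^2$. For the diagonal terms,
$$g_i^{2(k-l)}\le v_i^{2-l/r}\le v_i(N\bar v)^{1-l/r},\qquad\text{so}\qquad\frac1{N^2}\sum_ig_i^{2(k-l)}\le\bar v^2N^{-l/r}.$$
They contribute at most $((1+M^2N^{-1-1/r})^r-1)\bar v^2$.

Chebyshev's inequality for the $2r$ statistics now gives Equation 9, with $c$ in place of $\hat c$, with probability at least $1-\delta$. This proves the first claim.

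If Equation 9 holds and $\tau\le1/2$, its case $k=r$ gives $1+\mu_{xr}\le2(1+T_{xr})$. The radius in Equation 8 then covers every moment, and Lemma 2 applies. □

### 3.4 The Value of the Bound in High Dimensions

On $\mathbb R^m$, let $\kappa(y,U)$ be $y\cdot(Y^1-Y^0)$ clipped to $[-M,M]$, and take
$$M^2=\frac{N^{1+1/r}}{\ln^3N},\qquad\delta=\frac{1-\gamma}{3\ln N}.\tag{11}$$
Set $L_r=0$ if $N<3$. By Theorem 2, $L_r$ is a distribution-free bound at confidence $\gamma$. Its performance does not require Gaussian or independent noise.

**Theorem 3.** *Consider channels on $\mathbb R^m$ such that, for each $k$, the moments $E|v\cdot Y|^k$ are bounded uniformly in $m$ and in unit vectors $v$. Let $\Delta$ be the difference of the class means. Suppose the first $r$ class-conditional moments of $\Delta\cdot Y$ converge to those of a scalar channel $F$. If $\alpha>r/(r+1)$, then $P(L_r\ge J_r(F)-\eta)\to1$ for every $\eta>0$.*

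*Proof of Theorem 3.* For some $\zeta>0$, we have $M\ge m^{1/2+2\zeta}$ for all large $m$. Let $\Sigma$ be the sum of the two class covariances; its norm is bounded. By Markov's inequality with a high moment, with probability tending to one all distinct evaluation responses $y,y'$ satisfy
$$|y|\le m^{1/2+\zeta},\qquad|y^\top\Sigma y'|\le M.$$
For such $y$, the $k$th absolute moment of $y\cdot(Y^1-Y^0)$ is $O(m^{k/2+k\zeta})$ for every $k$. Clipping therefore changes this variable, in mean square, by less than any inverse power of $m$. Uniformly in these responses,
$$g(y)=\Delta\cdot y+o(1),\qquad\mathrm{Cov}\big(\kappa(y,U),\kappa(y',U)\big)=y^\top\Sigma y'+o(1).$$
Since $r\ge2$, we have $M^2\le N^{3/2}/\ln^3N$. On the Hoeffding event of the preceding proof, $\hat c=O(\ln^{-5/2}N)$, and so $\tau^2=O(\ln^{-3/2}N)$.

Chebyshev's inequality shows that the $\mu_{xk}$ converge in probability to the moments of $F$. Since $\delta\to0$, Equation 9 gives the same for the $T_{xk}$, and the radius in Equation 8 tends to zero. Insert a fixed, nearly optimal $p$ in Equation 4. □

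For $F^\theta$, the moment condition holds and $\Delta\cdot Y$ is a fixed nonzero multiple of $G$. The law of $L_r$ does not depend on $\theta$, by rotation invariance. This proves Theorem 1(a).

## 4 Optimality of the Bound

The converse rests on the following theorem, which needs no densities.

**Theorem 4.** *Let $F$ and $F'$ be scalar channels with finite moments of all orders, agreeing through order $s\ge1$ in each class. Let $P$ and $P'$ be the laws of the $n$ trials from $F^\theta$ and $(F')^\theta$, with $\theta$ uniform on the sphere. If $\alpha<(s+1)/(s+2)$, the total variation distance between $P$ and $P'$ tends to zero.*

We show that the two models give almost the same posterior mean for $\theta$, and that this mean almost determines the law of the next trial. The preliminary steps and Lemmas 3 and 4 need only $\alpha<1$.

Write $A\lesssim A'$ if $A\le m^{o(1)}A'$, uniformly in the data and in the sets of trials considered. Put $\rho=n/m$ and $c=(1-\alpha)/4$.

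Since all moments are finite, there is $B=m^{o(1)}\ge1$ such that each of the four distributions gives $(1+|u|)^s$ an integral of at most $m^{-2}$ outside $[-B,B]$. Condition all four on $[-B,B]$. This changes the joint laws of $\theta$ and the trials by $o(1)$ in total variation. It changes the first $s$ moments by $O(m^{-2})$. We work with the conditioned distributions.

For a set $S$ of $j\le n$ trials, let $Y_S$ be the $j\times m$ response matrix and $G\in\mathbb R^j$ the vector of hidden scalars. Put
$$W=Y_SY_S^\top,\qquad\Omega_S=\{\|W/m-\mathrm{Id}\|\le m^{-c}\}.$$
The matrix $W$ is $GG^\top$ plus an independent Wishart matrix with $m-1$ degrees of freedom. The singular values of an $n\times(m-1)$ standard Gaussian matrix lie within $2\sqrt n$ of $\sqrt{m-1}$ with probability at least $1-2e^{-n/2}$ (Davidson & Szarek, 2001, Theorem II.13). Hence $\Omega_{\{1,\ldots,n\}}$ has probability tending to one. Also, $\Omega_S$ implies the corresponding event for each subset of $S$.

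### 4.1 The Posterior of the Direction

Given $G$, the law of $(\theta,Y_S)$ is invariant under simultaneous rotations. So $W$ is sufficient for $G$. Moreover, given $G$ and $Y_S$,
$$\theta=Y_S^\top W^{-1}G+\sqrt{1-G^\top W^{-1}G}\;\omega,\tag{12}$$
where $\omega$ is uniform on the unit sphere orthogonal to the responses.

The Wishart density at $W-gg^\top$ is proportional to
$$\det(W-gg^\top)^{(m-j-2)/2}\,e^{-\operatorname{tr}(W-gg^\top)/2}.$$
With $x_i$ the class of trial $i$, the posterior of $G$ is therefore
$$\pi(dg)\propto e^{|g|^2/2+\psi(V(g))}\prod_{i\in S}F_{x_i}(dg_i),\tag{13}$$
where
$$V(g)=m\,g^\top W^{-1}g,\qquad\psi(t)=\frac{m-j-2}2\ln\Big(1-\frac tm\Big).$$
On $\Omega_S$, we have $0\le V\le2nB^2=o(m)$ throughout $[-B,B]^j$. So these formulas define the posterior everywhere on $\Omega_S$ for both models, and the two laws of $Y_S$ are mutually absolutely continuous there.

**Lemma 3.** *On $\Omega_S$, in either model, the posterior mean $w_S$ of $\theta$ satisfies $|w_S|^2\lesssim\rho$, and $\|\mathrm{Cov}(\theta\mid Y_S)\|\lesssim1/m$.*

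*Proof of Lemma 3.* The first term of Equation 12 has squared length at most $2\rho B^2$. This bounds the mean.

For $t\in[0,2nB^2]$, let $\pi_t$ be the measure obtained from Equation 13 by replacing $\psi$ with its tangent at $t$. It tilts the product measure by $\exp(g^\top K_tg/2)$, where
$$K_t=\mathrm{Id}+2\psi'(t)\,mW^{-1},\qquad\|K_t\|\lesssim m^{-c}.$$
We claim that, for every smooth convex function $f$,
$$\mathrm{Var}_{\pi_t}(f)\le8B^2\sup_{[-B,B]^j}|\nabla f|^2.\tag{14}$$

We use the decomposition of Bauerschmidt and Bodineau (2019). Let $\beta=1/(6B^2)$. For large $m$, the matrix $D=K_t+2\beta\,\mathrm{Id}$ has eigenvalues in $[\beta,3\beta]$. Write $e^{g^\top Dg/2}=Ee^{\xi\cdot g}$ with $\xi\sim N(0,D)$. This represents $\pi_t$ as a mixture of product measures indexed by $\xi$. The mixing density is proportional to
$$e^{-\xi^\top D^{-1}\xi/2}\prod_i\int e^{\xi_iu-\beta u^2}F_{x_i}(du).$$
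The logarithm of each integral has second derivative at most $B^2$, while $D^{-1}\succeq2B^2\,\mathrm{Id}$. So the negative log-density has Hessian at least $B^2\,\mathrm{Id}$. By the inequality of Brascamp and Lieb (1976), the variance of a function of $\xi$ is at most $B^{-2}$ times the mean square of its gradient.

The gradient of $E[f\mid\xi]$ is $\mathrm{Cov}(f,g\mid\xi)$, whose squared length is at most $B^2\mathrm{Var}(f\mid\xi)$. Thus $\mathrm{Var}_{\pi_t}(f)\le2E\,\mathrm{Var}(f\mid\xi)$. For independent coordinates in $[-B,B]$, the convex Poincaré inequality gives $\mathrm{Var}(f)\le4B^2E|\nabla f|^2$ (Boucheron et al., 2013, Theorem 3.17). This proves Equation 14.

By the intermediate value theorem, choose $t$ with $E_{\pi_t}V=t$. Equation 14 gives $\mathrm{Var}_{\pi_t}(V)\le128B^4n\le m$. Since $-1/m\le\psi''\le0$ on $[0,2nB^2]$, the unnormalized density of $\pi$ relative to $\pi_t$ lies between $1-(V-t)^2/(2m)$ and $1$. Its mean is at least $1/2$, so $\pi\le2\pi_t$.

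Equation 14 for linear functions now gives $\|\mathrm{Cov}_\pi(G)\|\le16B^2$. The two terms of Equation 12 are uncorrelated. Their covariances have norms at most $32B^2/m$ and $1/(m-j)$. □

### 4.2 Predicting One More Trial

Let $\nu$ be standard Gaussian measure on $\mathbb R^m$, and let $\|\cdot\|_2$ be the norm of $L^2(\nu)$. Consider a trial $i\notin S$ of class $x$. Let $f$ be the density, relative to $\nu$, of its response given $Y_S$, and put
$$\phi(y)=f(y)\,E[G_i\mid Y_S,\ y_i=y].$$
Primes denote the same objects computed from $F'$, at the same $Y_S$. We abbreviate $w_S$ to $w$.

**Lemma 4.** *On $\Omega_S$, these densities exist, and*
$$\|f-f'\|_2^2\lesssim|w-w'|^2+\rho^{s+1}+\frac1m,\qquad\|\phi-\phi'\|_2^2\lesssim|w-w'|^2+\rho^s+\frac1m,$$
$$\|f-1\|_2^2\lesssim\rho,\qquad\nu(f<1/4)\lesssim\frac1m.$$

*Proof of Lemma 4.* Let $h_k$ be the orthonormal Hermite polynomials. Let $\mathcal H_k$ be the isometry from symmetric $k$-tensors into $L^2(\nu)$ that sends $v^{\otimes k}$ to $h_k(v\cdot y)$ for unit $v$. The ranges of these maps are orthogonal and span $L^2(\nu)$.

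Given $\theta$ and $G_i=u$, the mean of $h_k(v\cdot y_i)$ is $(v\cdot\theta)^kh_k(u)$. With $\Theta_k=E[\theta^{\otimes k}\mid Y_S]$, it follows that
$$f=\sum_k\beta_k\mathcal H_k(\Theta_k),\qquad\phi=\sum_k\tilde\beta_k\mathcal H_k(\Theta_k),\tag{15}$$
where $\beta_k=\int h_k\,dF_x$ and $\tilde\beta_k=\int uh_k(u)\,F_x(du)$. The series are shown below to converge in $L^2(\nu)$. They then define the required densities, because finite signed measures with all exponential moments are determined by their moments.

*High degrees.* Let $q=\theta\cdot\tilde\theta$ be the overlap of two independent posterior draws, so that $|\Theta_k|^2=Eq^k$. Let $z=\omega\cdot\tilde\omega$, which has density proportional to $(1-z^2)^{(m-j-3)/2}$. Equation 12 gives
$$|q|\le2\rho B^2+|z|,\qquad1-|q|\ge\tfrac12(1-|z|).$$
So, for large $m$, we have $|q|\le2m^{-c}$ whenever $|z|\le m^{-c}$, and
$$E\left[\frac{\mathbb 1(|z|>m^{-c})}{1-|q|}\right]\le e^{-\sqrt m}.$$
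On $[-B,B]$, the Hermite recurrence gives $|h_k|\le(1+B)^k$. Cramér's inequality gives $|h_k|\le1.09\,e^{B^2/4}$ (Abramowitz & Stegun, 1964, 22.14.17). Use the first bound when $|z|\le m^{-c}$ and the second otherwise. For a fixed integer $k_0\ge\max(s+1,2/c)$,
$$\sum_{k>k_0}(\beta_k^2+\tilde\beta_k^2)|\Theta_k|^2\lesssim\sum_{k>k_0}\big(2(1+B)^2m^{-c}\big)^k+e^{B^2/2-\sqrt m}\lesssim\frac1m.$$

*Low degrees.* For $k\le k_0$,
$$|\Theta_k-w^{\otimes k}|^2=Eq^k-2E(\theta\cdot w)^k+|w|^{2k}.$$
Both $q$ and $\theta\cdot w$ lie in $[-1,1]$ and have mean $|w|^2$. Each has variance at most $2\|\mathrm{Cov}(\theta\mid Y_S)\|$. A second-order Taylor expansion and Lemma 3 show that the expression is $\lesssim1/m$.

Thus, up to errors of squared norm $\lesssim1/m$, we may stop Equation 15 at $k_0$ and replace $\Theta_k$ by $w^{\otimes k}$. The remaining coefficients are $\lesssim1$ in absolute value.

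Up to $O(m^{-2})$, we have $\beta_k=\beta_k'$ for $k\le s$ and $\tilde\beta_k=\tilde\beta_k'$ for $k\le s-1$. For these degrees, use $|w^{\otimes k}-w'^{\otimes k}|\le k|w-w'|$. For the others, use $|w|^{2k}+|w'|^{2k}\lesssim\rho^k$. This gives the first two estimates. The third follows from $\beta_0=1$.

Finally, $|w|\lesssim m^{-2c}$, so the finite sum for $f$ exceeds $1/2$ wherever $|w\cdot y|\le m^c|w|$. The complement has measure at most $2e^{-m^{2c}/2}$. Chebyshev's inequality for the error gives the last estimate. □

### 4.3 Indistinguishability of the Two Channels

*Proof of Theorem 4.* All unprimed expectations are under $P$. Let
$$d=\max_{S\subseteq\{1,\ldots,n\}}E\big[|w_S-w'_S|^2\,\mathbb 1_{\Omega_S}\big]\le4.$$
By Equation 12, on $\Omega_S$,
$$|w_S-w_S'|^2\le\frac2m\sum_{i\in S}\big(E[G_i\mid Y_S]-E'[G_i\mid Y_S]\big)^2.\tag{16}$$
Apply Lemma 4 to $S\setminus\{i\}$. The $i$th difference is $\phi/f-\phi'/f'$ evaluated at $y_i$. This holds $P$-almost surely on $\Omega_S$, by mutual absolute continuity. Moreover,
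$$\left|\frac\phi f-\frac{\phi'}{f'}\right|\le\min\left\{2B,\ \frac{|\phi-\phi'|+B|f-f'|}f\right\}.$$
Integrate the square against $f\,d\nu$, using the first bound where $f<1/4$ and the second elsewhere. By Lemma 4, each term in the sum in Equation 16 has expectation $\lesssim d+\rho^s+1/m$ on $\Omega_S$. Hence
$$d\lesssim\rho\,(d+\rho^s+1/m).$$
Since $\rho\,m^{o(1)}\to0$, we can absorb $d$ on the left and obtain
$$d\lesssim\rho^{s+1}+1/m.\tag{17}$$

Now let $f_i,f_i'$ be the predictive densities of trial $i$ given its predecessors. Put $\xi_i=f_i'(y_i)/f_i(y_i)-1$ if $\Omega_{\{1,\ldots,i-1\}}$ holds and $f_i(y_i)\ge1/4$. Put $\xi_i=0$ otherwise. On $\Omega_{\{1,\ldots,i-1\}}$, since $f_i'-f_i$ integrates to zero,
$$E[\xi_i^2\mid\text{past}]\le4\|f_i-f_i'\|_2^2,\qquad|E[\xi_i\mid\text{past}]|\le\|f_i-f_i'\|_2^2+\nu(f_i<1/4).$$
By Lemma 4 and Equation 17, the expected sums of these conditional moments are $\lesssim n\rho^{s+1}+\rho$. This tends to zero at a polynomial rate, because $\alpha<(s+1)/(s+2)$. Hence $\sum_i\xi_i$ and $\sum_i\xi_i^2$ tend to zero in probability, and $\prod_i(1+\xi_i)\to1$.

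By the last estimate of Lemma 4, with probability tending to one no $\xi_i$ was set to zero by the convention above. The product is then the likelihood ratio $dP'/dP$. So this ratio tends to one in $P$-probability, and the total variation distance $E(1-dP'/dP)_+$ tends to zero. □

*Proof of Theorem 1(b).* By Lemma 1, choose $F'$ matching $F$ through order $r+1$, with $I(F')\le J_r(F)+\eta$. Validity at every channel $(F')^\theta$ gives $P'(L>J_r(F)+\eta)\le1-\gamma$. Apply Theorem 4 with $s=r+1$. □

*Proof of Proposition 1.* By the third estimate of Lemma 4, the predictive law of a new response is within $o(1)$ of $\nu$ in either class, with probability tending to one. So every classifier has expected accuracy $1/2+o(1)$.

Given a classifier with accuracy $a$, use $n$ further trials to decide whether to exchange its two labels. The resulting classifier has expected accuracy $1/2+E|a-1/2|-o(1)$. The preceding statement, for $2n$ trials, gives $E|a-1/2|\to0$.

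For the second claim, Lemma 3 gives $t=v\cdot\theta\to0$ in probability. The projection is $tG$ plus independent Gaussian noise of variance $1-t^2$. Its MI with $X$ is at most $\frac12\log_2\big(1+t^2EG^2/(1-t^2)\big)$. □

## 5 Evaluation of the Certifiable Information

### 5.1 The Heights of the Steps

Let $H_2$ denote the binary entropy.

**Theorem 5.** *Let $F$ be regular, and let $t$ be the absolute correlation of $X$ and $G$.*

*(a) $J_2(F)\ge1-H_2(\frac{1+t}2)>0$, with equality in the first inequality if the class variances are equal.*

*(b) $J_r(F)<I(F)$ for every even $r$.*

*(c) If $F_0$ and $F_1$ are determined by their moments, then $J_r(F)\uparrow I(F)$.*

*(d) For two unit-variance Gaussians with means a distance $d$ apart, $I(F)-J_r(F)\le Ce^{-c\sqrt r}$, where $C,c>0$ depend only on $d$.*

*Proof of Theorem 5.* (a) In any channel with the same first two moments, let $b=E[2X-1\mid G]$. The Cauchy-Schwarz inequality gives $Eb^2\ge t^2$. The MI is $E\chi(b^2)$, where
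$$\chi(z)=1-H_2\Big(\frac{1+\sqrt z}2\Big)=\sum_{k\ge1}\frac{z^k}{2k(2k-1)\ln2}$$
is increasing and convex. Jensen's inequality and Lemma 1 give the lower bound.

If the variances are equal, consider the binary symmetric channel with outputs $EG\pm\sqrt{\mathrm{Var}\,G}$ and the same class means. It has the same first two moments as $F$, and its MI is $\chi(t^2)$. Equation 3 gives equality.

(b) Suppose equality holds, and let $p$ attain Equation 1. Then $2^{p_0}+2^{p_1}=2$ on a set of positive Lebesgue measure, since otherwise normalizing this sum would contradict Equation 3. By analyticity, the identity holds everywhere.

If one polynomial were nonconstant, it would tend to $-\infty$. The other would tend to $1$ and so equal $1$ identically, which is impossible. Both are therefore constant, giving $J_r\le0$. But $I(F)>0$.

(c) By Lemma 1, take channels matching $r+1$ moments with MI at most $J_r+1/r$. They converge weakly to $F$ by the method of moments. MI is weakly lower semicontinuous, and $J_r$ is nondecreasing.

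(d) Center the means at $\pm d/2$. Equation 3 is an equality at $F$ for $\ell_x(u)=1-\log_2(1+e^{-(2x-1)du})$. The second derivative of $\ell_x$ is a multiple of a logistic density, so its Fourier transform is $O(e^{-c_1|\xi|})$.

If $F'$ matches $F$ through order $r+1$, the characteristic functions of $F_x$ and $F'_x$ differ by at most
$$\min\{2,\ 2|\xi|^rEG^r/r!\}\le2\min\{1,(C_1|\xi|/\sqrt r)^r\}.$$
Their masses and means agree. For $r\ge2$, Fourier inversion therefore gives
$$I(F)-I(F')\le C_2\int e^{-c_1|\xi|}\,\xi^{-2}\min\{1,(C_1|\xi|/\sqrt r)^r\}\,d\xi.$$
Split the integral at $|\xi|=\sqrt r/(2C_1)$ and apply Lemma 1. □

For two Gaussians, the first nonzero step is
$$J_2=1-H_2\left(\frac12+\frac d{2\sqrt{4+d^2}}\right).$$
Take $d=2$, one of the cases studied by VanderKraats and Banerjee. The true MI is about $0.486$ bits. For $2/3<\alpha<4/5$, the optimal bound certifies about $0.399$ bits. Their Fano method gives about $0.369$ bits even when supplied with the true discriminant and unlimited data.

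By part (d), a small shortfall $\eta$ is attainable with $\alpha=1-c'/\ln^2(1/\eta)$, where $c'>0$ depends on $d$. By part (b) and Theorem 1, no fixed $\alpha<1$ removes the shortfall entirely.

### 5.2 Unknown Noise Correlations

Under correlated noise, Theorem 3 certifies information in the projection onto the mean difference. The optimal discriminant also involves the inverse covariance. We now reach that discriminant without learning either quantity.

**Theorem 6.** *Let $F$ be regular, $r\ge2$ even, $K\ge1$, and $\eta>0$. There are $\alpha_0<1$ and a distribution-free bound $L$ with the following property. Suppose the outputs of $F^\theta$ are multiplied by an unknown matrix $A$ with $\|A\|,\|A^{-1}\|\le K$. If $\alpha>\alpha_0$, then $P(L\ge J_r(F)-\eta)\to1$, uniformly in $A$ and $\theta$.*

For a given $d>0$, this covers all pairs $N(\pm\Delta/2,\Sigma)$ with $\Delta^\top\Sigma^{-1}\Delta=d^2$ and eigenvalues of $\Sigma$ in $[K^{-2},K^2]$. By Theorem 5(c), all but an arbitrarily small part of their MI can be certified with some $\alpha<1$.

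*Proof of Theorem 6.*

*Construction.* Fix a polynomial $c(\lambda)=\sum_{l=0}^Dc_l\lambda^l$ with $\sum_l|c_l|=1$, to be chosen later. Put
$$N=\Big\lfloor\frac n{2r(D+1)+4}\Big\rfloor,\quad\zeta=\frac1{4+8r(3D+2)},\quad\Lambda=N^\zeta,\quad t_l=\Lambda^{3l+2},\quad\delta=\frac{1-\gamma}2.$$
Replace each response with $|y|^2>N\Lambda$ by zero; this cannot increase MI. Keep $N$ evaluation responses per class. Divide the others into $r(D+1)+1$ *layers* of $N$ pairs, and retain one labeled response $(x,z)$ from each pair by a fair coin.

One layer gives the empirical version $\hat\Gamma$ of $\Gamma=Ezz^\top$. The others form $r$ independent branches, each with layers $0,\ldots,D$. In each branch, compute
$$\hat w_0=\frac1N\sum_{\text{layer }0}(2x-1)z,\qquad\hat w_{l+1}=\frac1N\sum_{\text{layer }l+1}z\,(z\cdot\hat w_l),\qquad\hat w=\sum_lc_l\hat w_l.$$
Let $\hat g_b(y)=y\cdot\hat w$ in branch $b$, and form $T_{xk}$ as in Equation 5. Return $\mathcal L(T,R)$ with $R^2=r5^rN^{-1/4}$ if the following checks pass, and return zero otherwise:

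1. $\Lambda\ge(rD+2r+4)/\delta$ and $\|\hat\Gamma\|\le\Lambda^2/2$.
2. In every branch, $|z\cdot\hat w_l|\le t_l$ for all $l<D$ and all $z$ in layer $l+1$.
3. $|\hat g_1(y)|\le t_D$ for every evaluation response.

*Validity.* Assume the condition on $\Lambda$. Suppose first that $\|\Gamma\|>\Lambda^2$. Along a top eigenvector of $\Gamma$, the quadratic form of $\hat\Gamma$ has variance at most $\Lambda\|\Gamma\|$. Check 1 then passes with probability at most $4/\Lambda\le\delta$. So we may assume $\|\Gamma\|\le\Lambda^2$.

For the analysis, set $\tilde w_0=\hat w_0$, $w_l=E\tilde w_l$, and
$$\tilde w_{l+1}=\frac1N\sum_{\text{layer }l+1}z\,(z\cdot\tilde w_l)\,\mathbb 1(|z\cdot w_l|\le2t_l).$$
We claim that
$$\|\mathrm{Cov}(\tilde w_l)\|\le\frac{t_l^2}{\Lambda^2N},\quad\text{and hence}\quad\mathrm{Var}(z\cdot\tilde w_l)\le\frac{t_l^2}\Lambda\ \text{ for each fixed response }z.\tag{18}$$
This holds for $l=0$. Conditioning on $\tilde w_l$, the variance of a unit projection of $\tilde w_{l+1}$ is at most
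$$\frac{5t_l^2\|\Gamma\|}N+\|\Gamma\|^2\frac{t_l^2}{\Lambda^2N}\le\frac{6\Lambda^2t_l^2}N\le\frac{t_{l+1}^2}{\Lambda^2N},$$
which completes the induction. The vector $\tilde w=\sum_lc_l\tilde w_l$ also satisfies Equation 18, with $t=t_D$. Define $g(y)=y\cdot E\tilde w$.

If layer $l+1$ contains a response with $|z\cdot w_l|>2t_l$, consider the first one. It is independent of $\tilde w_l$, so it satisfies $|z\cdot\tilde w_l|\le t_l$ with probability at most $1/\Lambda$. The same argument applies to the evaluation responses and the $\tilde w$ of the first branch. By induction on $l$, outside an event of probability $(rD+1)/\Lambda$, passing the checks implies that $\hat w=\tilde w$ in every branch and that $|g|\le2t$ at every evaluation response.

Let $\tilde T_{xk}$ be the statistics computed from $\tilde w$. Equation 10 applies with $C_{ij}=y_i^\top\mathrm{Cov}(\tilde w)y_j$. Here $|C_{ij}|\le t^2$. Each class has second-moment matrix at most $2\Gamma$, so Equation 18 gives $EC_{ij}^2\le t^4/N$ for $i\ne j$. When $|g_i|,|g_j|\le2t$, the inner sum in Equation 10 is at most $k(5t^2)^{k-1}|C_{ij}|$ in absolute value. Therefore
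$$E\big[(\tilde T_{xk}-\mu_{xk})^2\,\mathbb 1(\max_i|g_i|\le2t)\big]\le\frac{r(5t^2)^r}{\sqrt N}=\frac{R^2}\Lambda.$$
By Markov's inequality and Lemma 2, the total failure probability is at most $(rD+1+2r)/\Lambda+\delta\le1-\gamma$.

*Performance.* Take $\alpha_0=1/(1+\zeta)$, so that $N\Lambda/m$ grows as a power of $m$. For the stated channels, all moments of unit projections are uniformly bounded. With probability tending to one, no response is replaced by zero. By the Gaussian singular value bound of Section 4, the empirical second-moment matrix of every layer has norm $O_P(m/N)$, and so at most $\Lambda$ with probability tending to one.

It follows that $|\hat w_l|\le\Lambda^{l+1}$. By independence and Markov's inequality with a high moment, $|z\cdot\hat w_l|\le\Lambda|\hat w_l|\le t_l$ throughout the next layer. The same argument applies to $\hat w$ and the evaluation responses. Thus the checks pass with probability tending to one, and the validity argument gives $T_{xk}-\mu_{xk}\to0$ in probability.

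Hölder's inequality and induction give $|w_l-\Gamma^lw_0|\to0$. Here $\Gamma$ and $w_0$ may be taken at their untruncated values,
$$\Gamma=A\big(\mathrm{Id}+(EG^2-1)\theta\theta^\top\big)A^\top,\qquad w_0=E[(2X-1)G]\,A\theta.$$
The projection of a response onto $\Gamma^{-1}w_0$ is a nonzero multiple of $G$, with a factor depending only on $F$. The spectrum of $\Gamma$ lies in a fixed compact interval of $(0,\infty)$.

Fix $p$ attaining $J_r(F)$. Choose $c$ proportional to a polynomial that approximates $1/\lambda$ uniformly on that interval. If the approximation is close enough, the first $r$ class moments of a fixed multiple of $g$ are eventually so close to those of $G$ that $p$ has value at least $J_r(F)-\eta/2$. The $\mu_{xk}$ concentrate by Chebyshev's inequality. Inserting the rescaled $p$ in Equation 4 finishes the proof. □

## 6 Discussion

For two spherical Gaussian classes, three tasks have different costs. If the model is trusted, its MI can be estimated once $n\gg\sqrt m$, from the inner product of two independent estimates of the mean difference. A decoder is still at chance at every exponent below one. Certification without assumptions lies between them. It begins at the exponent $2/3$ and recovers the remaining information in infinitely many steps.

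The validity statements are finite-sample and hold for all channels. The performance statements are asymptotic, and we have neither optimized their constants nor tested them on recordings. The exact heights are proved for a scalar signal in isotropic Gaussian noise centered at a known origin, with no prior knowledge of the direction. Structure such as sparsity can make the problem easier. For unknown covariances, Theorem 6 gives a sublinear sample size but not the best exponent. That exponent, and the behavior at the critical values $r/(r+1)$, are not determined here.

## A Computing the Bound

```
procedure certify_MI(responses, r, gamma)
  N := floor(n / (2r + 2));  if N < 3, return 0
  set M and delta by Equation 11
  split into N evaluation responses per class and r blocks of N pairs
  for each evaluation response y and each pair U = (Y0, Y1)
      kappa(y, U) := y . (Y1 - Y0), clipped to [-M, M]
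  compute T[x, k] for k = 1..r by Equation 5
  compute tau by Equations 6 and 7;  if tau > 1/2, return 0
  R := 2 * tau * max over x of |1 + T[x, r]|
  return the value of Equation 4
```

For fixed $r$, the statistics take $O(n^2m+n^3)$ arithmetic operations. The last line maximizes a concave function over a convex set in $2r+2$ variables. It need not be solved exactly, since Lemma 2 holds simultaneously for all feasible polynomial pairs.
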